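# Closed-Loop Tuning of Exogenous Variances for Identifying Directed Graph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed topology of a linear structural equation model (SEM) can be recovered from the correlation matrices of $M$ time windows, provided the variances of the exogenous inputs change enough between windows. If an experimenter sets these variances, does it help to look at one window before tuning the next? This paper answers the question for Gaussian inputs of bounded dynamic range, and well-conditioned networks with $N$ nodes, degree at most $d$, and no weak edges. Any schedule fixed in advance needs order $N^{2/(M-1)}$ samples, even for acyclic networks. With one retuning, two windows and $\Theta(\log N)$ samples recover every acyclic network, in place of order $N^2$. If all directed cycles are longer than $d$, then $d+1$ windows give the logarithmic rate, while two do not. If arbitrary cycles are allowed, the optimal sample size is $N^{2/M}$ up to a logarithm, so adaptivity is worth exactly one extra window. All algorithms run in polynomial time, and none assumes faithfulness.

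## I. Introduction

The links of a biological, social, or engineered network must often be inferred from signals measured at its nodes. SEMs describe each such signal as a combination of the others plus an exogenous input, and these inputs make edge directions identifiable. Shen, Baingana, and Giannakis [1] showed that the inputs need not be observed. If their variances are piecewise constant, the per-window correlation matrices form a tensor whose parallel factor (PARAFAC) decomposition reveals the topology. By [1, Thm. 2], it suffices that the variances be known and that no two nodes have proportional variance profiles. Two windows can meet this condition.

It is also observed in [1] that the inputs can often be tuned. With exact correlations, any tuning that meets the condition will do. With finite data the choice matters, because $N$ profiles confined to a bounded range cannot all be far apart. An experimenter who knew the graph would only need to separate the profiles of adjacent nodes. The question studied here is whether earlier windows can tell the experimenter which nodes to separate.

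The answer depends on the directed cycles of the network. The table gives the optimal window length for exact recovery of the edge set, where $\tilde\Theta$ allows a factor $\log N$ between the lower and upper bounds.

| Networks | Windows | Tuned in advance | Tuned from the data |
|---|---|---|---|
| Acyclic | $2$ | $\tilde\Theta(N^2)$ | $\Theta(\log N)$ |
| All cycles longer than $d$ | $2$ | $\tilde\Theta(N^2)$ | at least a power of $N$ |
| All cycles longer than $d$ | $d+1$ | $\tilde\Theta(N^{2/d})$ | $\Theta(\log N)$ |
| Arbitrary cycles | $M$ | $\tilde\Theta(N^{2/(M-1)})$ | $\tilde\Theta(N^{2/M})$ |

Identification from changing variances is well established in source separation [2], econometrics [3], and cyclic causal models [4]. The closest finite-sample work is that of Bi *et al.* [5], who treat dense mixing matrices and profiles fixed in advance. For a mean-square loss they obtain sample sizes of order $N^2$, $N\log N$, and $N$ with two, three, and at least four windows. The packing distance $N^{-1/(M-1)}$ is central to their analysis, and the third column of the table is a sparse counterpart of it, included as a benchmark. The contribution here is the last column. With non-Gaussian inputs, logarithmic sample sizes are known for recovering strongly connected components and the edges between them [6], but this relies on information that Gaussian data do not carry.

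Coloring a learned graph in order to plan experiments is a familiar idea for hard interventions [7], [8]. Those works count experiments and rely on exact, faithful conditional independences. Here no edge can be cut, and cancellations may hide edges from every window observed so far. The proofs also borrow sparse precision estimation from [9], polynomial approximation of inverses from [10], the use of rotations to produce equivalent cyclic models from [11], and lossless filter cascades from [12].

Section II states the problem, and Section III shows how to read the topology off a non-unique tensor decomposition. Section IV develops the adaptive schemes, Section V proves the lower bounds, and Section VI concludes.

*Notation.* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector $e_i$ is the $i$th coordinate vector, $\Pi_n$ is the $n\times n$ cyclic shift with $(\Pi_nv)_j=v_{j-1}$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Logarithms are natural.

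## II. Preliminaries and Problem Statement

Consider the noise-free SEM of [1],
$$y_t=Ay_t+Bx_t,$$
where $A$ has zero diagonal, $B$ is diagonal and invertible, and both are unknown. With $W:=B^{-1}(I-A)$ the model reads $Wy_t=x_t$, and $a_{ij}=-W_{ij}/W_{ii}$ for $j\ne i$. If this weight is nonzero, there is an edge $j\to i$ from the *parent* $j$ to the *child* $i$. Row $i$ of $W$ is written $w_i^\top$. The outputs $y_t$ are observed over $M\ge2$ windows of length $L$, under the following assumptions.

**(as0)** Given the past, the inputs in window $m$ are i.i.d. $\mathcal N(0,D_m^{-1})$. The experimenter chooses $D_m=\mathrm{Diag}(\pi_{m1},\dots,\pi_{mN})$ with $\pi_{mi}\in[1,4]$, but does not observe the inputs.

**(as1)** Every node has at most $d$ parents and at most $d$ children.

**(as2)** $\|W\|\le\kappa$ and $\|W^{-1}\|\le\kappa$.

**(as3)** Every nonzero entry of $W$ has magnitude at least $1/\kappa$.

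Fix $d\ge3$ and $\kappa\ge20$; these minimum values only ensure that the examples of Section V are admissible. For $2\le g\le\infty$, let $\mathcal W_g$ consist of the networks that satisfy (as1)–(as3) and have no directed cycle with fewer than $g$ edges. Thus $\mathcal W_2$ allows all cycles and $\mathcal W_\infty$ allows none. Constants $c,C>0$ may depend on $d,\kappa,M,g$ and may change from line to line. Throughout, $N$ is sufficiently large.

**Definition 1.** A scheme is *open-loop* if it selects $D_1,\dots,D_M$ before seeing any data. It is *closed-loop* if $D_m$ may depend on windows $1,\dots,m-1$. Both kinds may randomize, and both know $d$ and $\kappa$.

**Problem statement:** Find the least window lengths $L_{\rm ol}(g,M)$ and $L_{\rm cl}(g,M)$ at which an open-loop, respectively closed-loop, scheme outputs the exact edge set with probability at least $2/3$ for every $W\in\mathcal W_g$.

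A scheme may ignore samples. Lower bounds on $L$ therefore also apply to the total sample size of schemes with unequal windows.

## III. A Coloring Approach

The inverse of slice $m$ of the correlation tensor is
$$K_m=W^\top D_mW,\qquad [K_m]_{ij}=\sum_k\pi_{mk}W_{ki}W_{kj}. \tag{1}$$
Its spectrum lies in $[\kappa^{-2},4\kappa^2]$. The *moral graph* joins two distinct nodes if some row of $W$ is nonzero at both. It has degree at most $\Delta:=d(d+1)$ and contains the off-diagonal support of $K_m$. That support can miss true edges, because the terms in (1) can cancel.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $L\ge C\varepsilon^{-2}\log N$. From window $m$ one can compute in polynomial time a symmetric matrix $\hat K_m$ such that, with probability at least $1-1/N$ given the past,*
$$\operatorname{supp}\hat K_m\subseteq\operatorname{supp}K_m,\qquad\|\hat K_m-K_m\|\le\varepsilon. \tag{2}$$

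**Proof:** See Appendix A.

The schemes below are analyzed on the event that (2) holds in every window, and may act arbitrarily if a step is infeasible.

Given a coloring $\chi$ of the nodes by $\{1,\dots,q\}$, and $D_1$ with entries in $[1,2]$, tune a later window $m$ as
$$\pi_{mi}=\pi_{1i}\,(1+\chi(i)/q). \tag{3}$$
Nodes of the same color then have proportional profiles in these two windows, so their PARAFAC factors cannot be separated. The sum of their contributions can still be estimated, and with it the vectors
$$f_i:=\sum_{k:\ \chi(k)=\chi(i)}\pi_{1k}W_{ki}\,w_k. \tag{4}$$

**Proposition 1.** *Suppose that (3) holds, and that (2) holds in windows $1$ and $m$ with $\varepsilon\le c/q$. Then one can compute in polynomial time vectors $\hat f_i$ such that, for all $i$,*
$$\|\hat f_i-f_i\|\le Cq\varepsilon\le\kappa^{-2}/4. \tag{5}$$
*If no child of $i$ has the color of $i$, the parents of $i$ are exactly the nodes $j\ne i$ with $|[\hat f_i]_j|>\kappa^{-2}/2$.*

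**Proof:** The matrix $O:=D_1^{1/2}WK_1^{-1/2}$ is orthogonal, and
$$T:=K_1^{-1/2}K_mK_1^{-1/2}=O^\top\mathrm{Diag}(1+\chi(k)/q)\,O.$$
The spectral projector of $T$ at $1+\ell/q$ is $P_\ell=O^\top E_\ell O$, where $E_\ell$ projects onto the coordinates of color $\ell$. Hence $f_i=K_1^{1/2}P_{\chi(i)}K_1^{1/2}e_i$.

Form $\hat T$ from $\hat K_1$ and $\hat K_m$. Let $\hat P_\ell$ be its spectral projector for the eigenvalues within $1/(2q)$ of $1+\ell/q$, and set $\hat f_i:=\hat K_1^{1/2}\hat P_{\chi(i)}\hat K_1^{1/2}e_i$.

The maps $X\mapsto X^{\pm1/2}$ are Lipschitz in spectral norm, uniformly in the dimension, on symmetric matrices with spectrum in a fixed compact interval of $(0,\infty)$. Thus $\|\hat T-T\|\le C\varepsilon\le1/(4q)$. On the circle of radius $1/(2q)$ about $1+\ell/q$, the resolvents of $T$ and $\hat T$ have norms at most $2q$ and $4q$. Integrating the resolvent identity gives $\|\hat P_\ell-P_\ell\|\le4q\|\hat T-T\|$, which proves (5).

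Only $i$ and its children contribute to (4). If no child shares its color, then $f_i=\pi_{1i}W_{ii}w_i$, whose nonzero entries have magnitude at least $\kappa^{-2}$. ∎

Call a coloring *proper* for a graph if no edge joins two nodes of the same color. By Proposition 1, a proper coloring of the network with $q$ colors yields the topology with $L=O(q^2\log N)$. It remains to find one without knowing the network.

## IV. Closed-Loop Topology Identification

### A. Acyclic networks

An edge of an acyclic network can be missing from the support of $K_1$, and so can the edges responsible for the cancellation. Nevertheless, its endpoints must be close in the graph that remains visible.

**Lemma 2.** *There are an integer $r$ and $\varepsilon_0>0$, depending only on $\kappa$, with the following property. Let $W\in\mathcal W_\infty$ and $D_1=I$, and let (2) hold in window 1 with $\varepsilon\le\varepsilon_0$. Then the endpoints of every edge are within distance $r+2$ in the support graph of $\hat K_1$.*

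**Proof:** See Appendix B.

> **Algorithm 1: Two-window identification of acyclic networks**
>
> **S1. Probing.** Observe window 1 with $D_1=I$. Let $H$ be the support graph of $\hat K_1$.
>
> **S2. Coloring.** Color greedily with $q=(\Delta+1)^{r+2}$ colors, so that distinct nodes within distance $r+2$ in $H$ have different colors.
>
> **S3. Retuning.** Observe window 2 under (3), and compute the vectors $\hat f_i$.
>
> **S4. Thresholding.** For $j\ne i$, declare $j\to i$ if $|[\hat f_i]_j|>\kappa^{-2}/2$.

**Theorem 1.** *One has $c\log N\le L_{\rm cl}(\infty,2)\le C\log N$. Algorithm 1 attains the upper bound with error probability at most $2/N$.*

**Proof:** By (2), $H$ has degree at most $\Delta$. A ball of radius $r+2$ thus has at most $q$ nodes, and S2 is feasible. By Lemma 2, the coloring is proper for the network. Since $q$ does not depend on $N$, a small constant $\varepsilon$ meets the requirements of Lemma 2 and Proposition 1. Lemma 1 then gives the upper bound.

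For the lower bound, take the $N-1$ networks $W=I+e_ie_1^\top$, $i\ge2$. Under any tuning, one sample has divergence at most $C$ from a sample of the empty network $W=I$. By the chain rule, the whole record has divergence at most $CML$. Fano's inequality [13] gives $L\ge c\log N$ for any fixed $M$. ∎

**Remark 1.** Algorithm 1 uses a bounded number of distinct variance profiles. Their matrix has Kruskal rank one, so the condition of [1, Thm. 2] fails and the tensor decomposition is not unique. The topology is determined because the profiles were assigned after seeing the first slice.

### B. Networks without short cycles

Lemma 2 fails in the presence of cycles, even long ones, as Section V-C will show. However, each node that shares its color with some child exposes at least one such child. Repeated recoloring therefore succeeds.

> **Algorithm 2: Identification by repeated recoloring**
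>
> **S1. Probing.** Observe window 1 with $D_1=I$. Give all nodes one color, set $\hat f_i^{(1)}=\hat K_1e_i$, and let $H$ be the empty graph.
>
> **S2. Recoloring.** For $m=2,\dots,d+1$, add to $H$ all pairs $i\ne j$ with $|[\hat f_i^{(m-1)}]_j|>\kappa^{-2}/2$. Color $H$ properly with $q=\Delta+1$ colors, observe window $m$ under (3), and compute the vectors $\hat f_i^{(m)}$.
>
> **S3. Selection.** For each $i$, let $\hat f_i$ be the vector $\hat f_i^{(m)}$ whose $i$th entry is smallest.
>
> **S4. Thresholding.** Proceed as in Algorithm 1.

**Theorem 2.** *If $g>d$, then $c\log N\le L_{\rm cl}(g,d+1)\le C\log N$. Algorithm 2 attains the upper bound with error probability at most $(d+1)/N$.*

**Proof:** The lower bound was shown in the proof of Theorem 1. For the upper bound, choose a constant $\varepsilon$ so that (5) holds in every window. This includes window 1, where (4) equals $K_1e_i$. Every pair added to $H$ has a nonzero entry in (4), and so belongs to the moral graph. Hence $\Delta+1$ colors always suffice.

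Call a window *bad for $i$* if the set $S$ of children of $i$ that share its color is nonempty. Since $|S|\le d<g$, the subgraph on $S$ is acyclic, and some $j\in S$ has no child in $S$. Also $W_{ij}=0$, because there are no two-cycles. Only the term $k=j$ then survives in entry $j$ of (4), so
$$|[f_i]_j|=|W_{ji}W_{jj}|\ge\kappa^{-2}.$$
The pair $\{i,j\}$ is therefore in $H$ in all later windows, and $j$ never shares the color of $i$ again. Different bad windows thus give different children, and at least one of the $d+1$ windows is not bad for $i$.

Finally, $[f_i]_i=W_{ii}^2+\sum_{k\in S}W_{ki}^2$. This equals $W_{ii}^2$ in a window that is not bad, and is larger by at least $\kappa^{-2}$ in a bad one. By (5), step S3 selects a window that is not bad, and Proposition 1 applies. ∎

### C. Arbitrary networks

If $W$ is orthogonal and $D_1=I$, the first window is indistinguishable from that of the empty network. Random tuning makes such cancellations unlikely.

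**Theorem 3.** *For every $M\ge2$, one has $L_{\rm cl}(2,M)\le CN^{2/M}\log N$. This is attained in polynomial time by a scheme that adapts only its last window.*

**Proof:** For $m<M$, draw all $\pi_{mi}$ independently and uniformly from $[1,2]$. Let $H$ be the union of the support graphs of $\hat K_1,\dots,\hat K_{M-1}$. It lies in the moral graph, so it has a proper coloring $\chi_0$ with $\Delta+1$ colors. Draw independent uniform labels $\xi_i\in\{1,\dots,q_0\}$. Tune window $M$ by (3), using the pairs $(\chi_0(i),\xi_i)$ as the $q=(\Delta+1)q_0$ colors. Take $\varepsilon=c/q$ as in Proposition 1.

By (2), the endpoints of an edge $j\to i$ can share a color only if
$$\xi_i=\xi_j\quad\text{and}\quad|[K_m]_{ij}|\le\varepsilon\ \text{ for all }m<M.$$
In (1), the coefficient of $\pi_{mi}$ is $W_{ii}W_{ij}$, which has magnitude at least $\kappa^{-2}$. The displayed event thus has probability at most $q_0^{-1}(2\kappa^2\varepsilon)^{M-1}\le Cq_0^{-M}$.

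There are at most $dN$ edges. With $q_0$ a large multiple of $N^{1/M}$, the coloring is proper for the network except with probability $1/10+M/N$, which includes the failure of (2). Lemma 1 requires $L=O(q_0^2\log N)$. ∎

## V. Fundamental Limits

Two standard facts will be used. Centered Gaussians whose precision matrices $K,K'$ have spectra in a fixed compact interval of $(0,\infty)$ satisfy $\mathrm{KL}\le C\|K-K'\|_F^2$. Moreover, the *overlap* of any two laws obeys [13, Lemma 2.6]
$$\int\min(d\mu,d\mu')\ge\tfrac12\exp(-\mathrm{KL}(\mu\|\mu')). \tag{6}$$

Put $\lambda_{mi}:=\log\pi_{mi}$. For an integer $q\ge2$, define the *cell* of node $i$ as
$$\big(\lfloor q(\lambda_{mi}-\lambda_{1i})\rfloor\big)_{m=2}^M. \tag{7}$$
There are at most $(4q)^{M-1}$ cells, and nodes in one cell have profiles that are proportional up to $O(1/q)$.

### A. Open-loop schemes

**Lemma 3.** *Sort $2r$ items into at most $J\le r/2$ cells, and arrange them uniformly at random in a list of $r$ ordered pairs. Each pair receives an independent fair bit, and independently emits data whose law depends only on the pair and its bit. Suppose that the two laws have overlap at least $\omega$ whenever the pair lies in one cell. Then, even given the list, all bits can be guessed correctly with probability at most $\exp(-\omega r/(8J))$.*

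**Proof:** See Appendix C.

**Theorem 4.** *For every $M\ge2$ and $2\le g\le\infty$,*
$$cN^{2/(M-1)}\le L_{\rm ol}(g,M)\le CN^{2/(M-1)}\log N.$$

**Proof:** For the upper bound, take $D_1=I$ and $q=\lceil N^{1/(M-1)}\rceil$. Give the nodes distinct words in $\{1,\dots,q\}^{M-1}$, and use successive letters as the colorings of windows $2,\dots,M$. In the proof of Proposition 1, the product of the $M-1$ projectors associated with node $i$ is $O^\top e_ie_i^\top O$. Using the product of their estimates in place of $\hat P_{\chi(i)}$ gives $W_{ii}w_i$ to accuracy $Cq\varepsilon$. So $L=O(q^2\log N)$ suffices.

For the lower bound, let $q=\lfloor c_0N^{1/(M-1)}\rfloor$ and $L=q^2$. Pair up $2\lfloor N/2\rfloor$ nodes at random, leaving any remaining node isolated with $W_{ii}=1$. On each pair, let $W$ be a $2\times2$ block $X$ that is lower or upper triangular according to a fair bit. Its three free entries are independent and uniform on $[1/3,3/2]$. These networks belong to $\mathcal W_\infty$. Condition on the schedule, which is independent of the network.

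Fix a pair, and restrict each $D_m$ to it. For either shape, $X\mapsto K=X^\top D_1X$ is a diffeomorphism from the triangular matrices with positive diagonal onto the positive definite matrices. The preimage of
$$K_*=\begin{pmatrix}2&1\\1&2\end{pmatrix}$$
has its free entries in $[1/\sqrt8,\sqrt2]\subset(1/3,3/2)$. By compactness of the range of $D_1$, there is a fixed neighborhood of $K_*$ on which $K$ has density at least $c$ under both shapes.

Suppose that the pair lies in one cell (7). For $K$ in this neighborhood, both preimages satisfy $X^\top D_mX=t_mK+O(1/q)$, with the same scalars $t_m$. Their data laws have divergence at most $CML/q^2\le C$. Applying (6) and integrating over $K$ shows that the laws given the two bits have overlap at least $c$.

Lemma 3 bounds the success probability by $\exp(-cN/q^{M-1})$. This is below $2/3$ when $c_0$ is small. ∎

### B. Closed-loop schemes and short cycles

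**Theorem 5.** *Let $M\ge2$.*

*(a) One has $L_{\rm cl}(2,M)\ge cN^{2/M}$.*

*(b) If $g<\infty$, $d\ge g^2+1$, and $\kappa$ exceeds a constant depending on $g$, then $L_{\rm cl}(g,M)\ge cN^{2/((g^3-1)M)}$.*

**Proof:** Let $Q$ be a $k\times k$ orthogonal matrix that is not diagonal and has no zero on its diagonal. For $\gamma\in\{0\}\times[-2,2]^{k-1}$, define the *motif*
$$Q_\gamma:=e^{-\mathrm{Diag}(\gamma)/2}\,Q\,e^{\mathrm{Diag}(\gamma)/2}.$$
It has the same output law as $k$ isolated nodes with $W_{ii}=1$ whenever its input precisions are proportional to $(e^{\gamma_j})_j$. The norms of $Q_\gamma^{\pm1}$ are at most $e^2$, and each entry is at least $e^{-2}$ times that of $Q$ in magnitude.

Put $n=\lfloor N/(2k)\rfloor$. Draw a uniform list of $n$ disjoint ordered $k$-tuples of nodes, and place on each a motif with an independent uniform $\gamma$. Let $W$ be the identity elsewhere. Set
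$$q=\lfloor c_0N^{1/((k-1)M)}\rfloor,\qquad L=q^2,\qquad 0<c_0\le1. \tag{8}$$
Suppose that a closed-loop scheme succeeds with probability at least $2/3$ on every network made of at most $n$ motifs and isolated nodes.

For $j\le n$, consider the event that the scheme outputs the true edge set with motif $j$ deleted. These $n$ events are disjoint and, by exchangeability, equally likely. The one with $j=n$ thus has probability at most $1/n$. Fix values of the first $n-1$ motifs for which this bound holds conditionally.

Let $W_0$ be the network with only these motifs, and let $\mathcal S$ be the event of outputting its edge set. Let $\Lambda(\tau,\gamma)$ be the likelihood ratio of the whole record when the motif $Q_\gamma$ is added to $W_0$ on the tuple $\tau$. Write $\bar\Lambda$ for its average over $(\tau,\gamma)$. A change of measure gives
$$\mathbb E_{W_0}[\mathbf 1_{\mathcal S}\,\bar\Lambda]\le1/n. \tag{9}$$
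The next lemma shows that no tuning rule can make $\bar\Lambda$ very small.

**Lemma 4.** *Under (8), every closed-loop scheme has $\bar\Lambda\ge c_1q^{-(k-1)M}$ with probability at least $9/10$ under $W_0$. The constant $c_1>0$ depends only on $k$ and $M$.*

**Proof:** See Appendix D.

Since $\mathcal S$ has probability at least $2/3$ under $W_0$, the left side of (9) is at least $c_1q^{-(k-1)M}/2\ge c_1/(2c_0N)$. This contradicts (9) when $c_0$ is small. Any class containing these networks therefore requires $L\ge cN^{2/((k-1)M)}$.

Part (a) follows with $k=2$ and
$$Q=\frac1{\sqrt5}\begin{pmatrix}2&1\\-1&2\end{pmatrix}.$$
Part (b) follows with the matrix of Lemma 5. ∎

**Lemma 5.** *For every finite $g\ge2$ there is an orthogonal matrix of size $g^3$, with all diagonal entries $1/2$, whose network has in- and out-degrees at most $g^2+1$ and no directed cycle shorter than $g$.*

**Proof:** See Appendix E.

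**Remark 2.** By Theorems 3, 4, and 5(a), the closed-loop exponent on $\mathcal W_2$ with $M$ windows equals the open-loop exponent with $M+1$. Instability plays no role in this limit. The networks in part (a) consist of isolated nodes and disjoint two-cycles, and their matrices $A$ have spectral radius $1/2$.

### C. Two windows and long cycles

The last result shows that acyclicity in Theorem 1 cannot be replaced by any fixed lower bound on cycle lengths, even at degree three.

**Theorem 6.** *For every finite $g$, one has $L_{\rm cl}(g,2)\ge cN^{2/(4g+1)}$.*

**Proof:** On two rings of nodes $(u_j)$ and $(v_j)$, indexed modulo $g$, consider the *ladder*
$$X=\begin{pmatrix}I+\Pi_g&-\Pi_g\\ I&I+\Pi_g\end{pmatrix},\qquad X^\top X=I_2\otimes(3I+\Pi_g+\Pi_g^\top). \tag{10}$$
Under equal input variances the rings are independent, although they are joined by edges. Obtain $X'$ by rotating rows $u_0$ and $v_0$ of $X$ through $45^\circ$. Written as linear forms, these rows become
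$$(2u_0+v_0+u_{-1})/\sqrt2\qquad\text{and}\qquad(v_0-u_{-1}+2v_{-1})/\sqrt2.$$
Then $X'^\top X'=X^\top X$, and the edge $u_0\to v_0$ is reversed. Both ladders have degrees at most three. Each edge either advances the index by one or is the only edge within its index, so every cycle has at least $g$ edges.

Split the nodes into $2\lfloor N/(2g)\rfloor$ indexed rings, leaving the rest isolated. Arrange the rings in a uniform list of ordered pairs, and put $X$ or $X'$ on each pair according to a fair bit. Multiply row $i$ by $\beta_i^{-1/2}$, where the $\beta_i$ are independent and uniform on $[1/2,5]$. The resulting network is in $\mathcal W_g$. Let $q=\lfloor c_0N^{1/(4g+1)}\rfloor$, $L=q^2$, and $r=C_0q$, where the integer $C_0$ is chosen below.

Condition on the scheme's internal randomness, which fixes $D_1$. Call a ladder *tuned* if $|\beta_i-\pi_{1i}|\le q^{-2}$ at all its nodes. Ladders are tuned independently, each with probability $(4/(9q^2))^{2g}$. If $c_0$ is small in terms of $C_0$, the expected number of tuned ladders is at least $2r$. There are then at least $r$ of them with probability $1-o(1)$.

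Reveal all $\beta_i$, and all entries of the list with their bits, except for the first $r$ tuned ladders. Given this information, the remaining $2r$ rings are still uniformly arranged, and their bits are still fair.

By (10), the first-window data on these rings have divergence $O(rLq^{-4})=o(1)$ from a law that depends on neither the arrangement nor the bits. By Pinsker's inequality, substituting that law changes the success probability by $o(1)$. After the substitution, $D_2$ is independent of the arrangement and the bits, and we condition on the first window.

Sort the $2r$ rings by $\lfloor q\pi_{2i}/\beta_i\rfloor$, where $i$ is the node of index zero. This gives at most $9q$ cells. If both rings of a ladder lie in one cell, the two rotated rows have weights $\pi_{2i}/\beta_i$ within $1/q$ of each other. The two possible precision matrices in window 2 then differ by $O(1/q)$. By (6), the data laws have overlap at least some $\omega>0$ that depends only on $g$.

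Lemma 3 bounds the success probability by $\exp(-\omega C_0/72)+o(1)$. This is below $2/3$ when $C_0$ is large. ∎

## VI. Conclusions

The value of retuning exogenous variances is governed by the cycles of the network. For acyclic networks, one retuning reduces the two-window sample size from quadratic to logarithmic. If all cycles are longer than the degree bound, a bounded number of retunings gives the same rate. With arbitrary cycles, adaptivity improves the exponent from $2/(M-1)$ to $2/M$ and no further.

These results concern growth in $N$ for the noise-free Gaussian model, and no numerical tests are reported. The constant obtained in Theorem 2 is polynomial in $d$ and $\kappa$, whereas that in Theorem 1 is exponential in a power of $\kappa$. Three matters remain open: a) the logarithmic factors in Theorems 3–5; b) the least number of windows that gives a logarithmic rate when $d<g<\infty$, which lies between $3$ and $d+1$; and c) the range $\sqrt{d-1}<g\le d$ with $g\ge3$.

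## Appendix

### A. Proof of Lemma 1

The argument follows [9]. Drop the index $m$, put $R=K^{-1}$, and let $\hat R$ be the sample correlation matrix. For $0<\eta\le1$, Bernstein's inequality shows that all entries of $\hat R-R$ have magnitude at most $\eta$, except with probability $2N^2e^{-cL\eta^2}$. Work on this event.

Every row and column of $K$ has $\ell_1$ norm at most $h:=4\kappa^2(\Delta+1)$. By linear programming, find $v_i$ with
$$\|v_i\|_1\le h,\qquad\|\hat Rv_i-e_i\|_\infty\le h\eta.$$
The vector $Ke_i$ is feasible. Any solution satisfies $\|Rv_i-e_i\|_\infty\le2h\eta$, and hence $\|v_i-Ke_i\|_\infty\le2h^2\eta$.

Average $[v_1,\dots,v_N]$ with its transpose, and set to zero all entries of magnitude at most $2h^2\eta$. The resulting $\hat K$ has the required support, and its entrywise error is at most $4h^2\eta$. Each row of $\hat K-K$ has at most $\Delta+1$ nonzero entries, so $\|\hat K-K\|\le4(\Delta+1)h^2\eta$. Choose $\eta$ to make this equal to $\varepsilon$. ∎

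### B. Proof of Lemma 2

Order the nodes so that $W$ is lower triangular, and write $K=K_1=W^\top W$. For an edge $j\to i$, let $S=\{1,\dots,i\}$ and let $U$ be its complement. Block multiplication gives
$$K_{SS}-K_{SU}K_{UU}^{-1}K_{US}=W_{SS}^\top W_{SS}, \tag{11}$$
where the second term on the left is absent if $U$ is empty. Since $i$ is last in $S$, entry $(i,j)$ of (11) is $W_{ii}W_{ij}$. Its magnitude is at least $\kappa^{-2}$.

As in [10], approximate the inverse by a polynomial. Let $p(x)=\kappa^{-2}\sum_{n=0}^r(1-x/\kappa^2)^n$ and
$$\Phi(X):=X_{SS}-X_{SU}\,p(X_{UU})\,X_{US}.$$
The spectrum of $K_{UU}$ lies in $[\kappa^{-2},\kappa^2]$, where $|1/x-p(x)|\le\kappa^2(1-\kappa^{-4})^{r+1}$. So $\Phi(K)$ differs from (11) in norm by at most $\kappa^6(1-\kappa^{-4})^{r+1}$. Choose $r$ to make this at most $\kappa^{-2}/3$.

The map $\Phi$ is a fixed polynomial in the blocks of its argument. Hence $\|\Phi(\hat K_1)-\Phi(K)\|\le C\varepsilon$ for $\varepsilon\le1$, with $C$ depending only on $\kappa$. Choose $\varepsilon_0$ so that this is also at most $\kappa^{-2}/3$.

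It follows that $[\Phi(\hat K_1)]_{ij}\ne0$. This entry is a linear combination of products of entries of $\hat K_1$ along walks from $i$ to $j$ of length at most $r+2$. At least one such product is nonzero. ∎

### C. Proof of Lemma 3

Given the list, the tests for different bits are independent. The best probability of getting all of them right is the product, over the pairs, of one minus half the overlap.

Expose the pairs in order. Before each of the first $\lceil r/2\rceil$ steps, some number $n\ge r\ge2J$ of items remains. By the Cauchy–Schwarz inequality, the next pair lies in one cell with conditional probability at least
$$\frac{n^2/J-n}{n(n-1)}\ge\frac1{2J}.$$
The expected product is therefore at most $(1-\omega/(4J))^{r/2}\le\exp(-\omega r/(8J))$. ∎

### D. Proof of Lemma 4

Call a node *free* if it lies outside the motifs of $W_0$. There are at least $N/2$ free nodes. For each of them, let $z_{mi}\in\mathbb R^L$ collect the samples $\sqrt{\pi_{mi}}\,y_{it}$ of window $m$. Under $W_0$, these are independent standard Gaussian vectors, whatever the tuning rule. For a set or tuple $S$ of free nodes, put
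$$\Xi_{m,S}:=\big[z_{mi}^\top z_{mj}\big]_{i,j\in S}-LI.$$

*Step 1: Two events that do not involve the tuning.* Call a free node *typical* if $|\|z_{mi}\|^2-L|\le10\sqrt{ML}$ for all $m$. By Chebyshev's inequality, a given node fails this test with probability at most $1/50$. By Markov's inequality, at least $N/4$ nodes are typical with probability at least $24/25$.

Next, let $s=\lceil\log N\rceil$. With probability $1-o(1)$,
$$\|\Xi_{m,S}\|_F\le16s\sqrt L\quad\text{for every }m\text{ and every set }S\text{ of }s\text{ free nodes}. \tag{12}$$
To see this, fix a symmetric $U$ with $\|U\|_F=1$ and diagonalize it. A standard Gaussian $\zeta$ satisfies $\log\mathbb Ee^{t(\zeta^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$. Chernoff's bound, as in [14], gives
$$\Pr\big\{\operatorname{tr}(U\Xi_{m,S})>2\sqrt{Lx}+2x\big\}\le e^{-x}.$$
Take $x=4s^2$, and note that $L\ge4s^2$ by (8). There are at most $e^{s^2}$ sets $S$, and the matrices $U$ have a $1/2$-net of size at most $5^{s^2}$. Passing from the net to the norm costs a factor of two. Thus (12) fails with probability at most $M(5/e^3)^{s^2}=o(1)$.

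Both events hold together with probability at least $9/10$. Fix a record on which they hold. From now on, only $(\tau,\gamma)$ is random.

*Step 2: Many motifs are nearly invisible.* Sort the typical nodes into the cells (7) of the realized schedule. There are at most $J=(4q)^{M-1}$ cells. Discard those with fewer than $s$ nodes. Since $sJ=o(N)$ by (8), at least $N/8$ nodes remain.

Call $(\tau,\gamma)$ *quiet* if $\tau=(\tau_1,\dots,\tau_k)$ lies in one remaining cell and
$$|\gamma_j-(\lambda_{1\tau_j}-\lambda_{1\tau_1})|\le1/q,\qquad j=2,\dots,k.$$
For every $\tau$, this condition on $\gamma$ has probability exactly $(2q)^{-(k-1)}$, because $\log4+1/q<2$. A cell with $b\ge s\ge2k$ nodes contains at least $(b/2)^k$ ordered tuples. By convexity,
$$\Pr\{\text{quiet}\}\ge16^{-k}(2qJ)^{-(k-1)}\ge cq^{-(k-1)M}. \tag{13}$$

*Step 3: Quiet motifs keep a constant average likelihood.* With the motif added, the whitened samples on $\tau$ in window $m$ have precision matrix
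$$\Omega_m=V_m^{-1/2}Q^\top V_mQV_m^{-1/2},\qquad V_m:=\mathrm{Diag}\big(e^{\lambda_{m\tau_j}-\gamma_j}\big)_{j=1}^k.$$
This matrix has determinant one and is unchanged when $V_m$ is multiplied by a scalar. For a quiet motif, each exponent in $V_m$ is within $2/q$ of the first. Hence $\|\Omega_m-I\|_F\le C/q$. In terms of the eigenvalues $\nu_j$ of $\Omega_m$, it follows that
$$\operatorname{tr}(\Omega_m-I)=\sum_j(\nu_j-1-\log\nu_j)\le C/q^2.$$

The tuning rule is the same under both networks, so it cancels from the likelihood ratio. Using $L=q^2$,
$$\log\Lambda(\tau,\gamma)=-\frac12\sum_m\operatorname{tr}\big[(\Omega_m-I)(\Xi_{m,\tau}+LI)\big]\ge-C-\frac C{\sqrt L}\sum_m\|\Xi_{m,\tau}\|_F. \tag{14}$$

Given that the motif is quiet, and given its cell, $\tau$ is uniform among the tuples of that cell. Square (12) and average over the $s$-subsets of the cell. This shows that the mean of $(z_{mi}^\top z_{mj})^2$ over distinct $i,j$ in the cell is at most $256s^2L/(s(s-1))\le512L$. Typicality bounds the diagonal entries of $\Xi_{m,\tau}$. Therefore $\mathbb E[\|\Xi_{m,\tau}\|_F^2\mid\text{quiet}]\le CL$.

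By (14) and Jensen's inequality, $\mathbb E[\Lambda\mid\text{quiet}]\ge c$. Multiplying by (13) gives the claim, with constants depending only on $k$ and $M$. ∎

### E. Proof of Lemma 5

The matrix $F_0:=(I-\Pi_g)/2$ is singular and has norm at most one. It therefore has a singular value decomposition
$$F_0=U\,\mathrm{Diag}(\cos\theta_1,\dots,\cos\theta_{g-1},0)\,V^\top.$$
Let $R_j$ be the rotation by $\theta_j$ in the coordinate plane $(j,g)$, and let $E(z)=\mathrm{Diag}(1,\dots,1,z)$. Form the lossless cascade (cf. [12])
$$F(z):=U\,E(z)R_1E(z)R_2\cdots R_{g-1}E(z)\,V^\top=\sum_{l=0}^gF_lz^l.$$
Its constant term is indeed $F_0$, since $E(0)R_jE(0)$ is diagonal with $\cos\theta_j$ in position $j$, zero in position $g$, and ones elsewhere.

Set $Q:=\sum_{l=0}^gF_l\otimes\Pi_{g^2}^{\,l}$. Substituting $\Pi_{g^2}$ for $z$ turns every factor of the cascade into an orthogonal matrix, so $Q$ is orthogonal.

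The network of $Q$ has $g^2$ cyclically ordered layers of $g$ nodes. The block within each layer is $F_0$, which has diagonal $1/2$ and forms one directed $g$-cycle. Every other edge advances by between $1$ and $g$ layers. In- and out-degrees are thus at most $1+g^2$. A cycle that leaves its layer advances by a positive multiple of $g^2$ layers in total, and so has at least $g$ edges. ∎
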